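# The Round Complexity of the Distributed Proximal LBFGS Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed proximal LBFGS method of Lee, Lim, and Wright computes each search direction in an inner loop, and every pass through this loop pays the network latency. We determine how many passes are needed. Let $m$ be the memory, and let $\kappa$ be the ratio of the Lipschitz constant to the safeguard threshold. For block-separable convex regularizers, a fixed number of machines, and $B$-bit messages over a wide range of $B$, obtaining half of the optimal model decrease takes $\Theta(m\log\kappa/\log B)$ rounds. The lower bound holds for arbitrary randomized protocols, even if only a $\kappa^{-\Omega(m)}$ fraction of the decrease is required. For any number of machines, $O(m\log\kappa)$ allreduce operations on $2m$ numbers suffice, whereas the original inner solver can need $\kappa^{\Omega(m)}$. For the $\ell_1$ norm, the same number of rounds is necessary in high dimension, and $\Omega(\sqrt m)$ rounds are necessary already in polynomial dimension.

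## 1 Introduction

We study the communication needed to solve
$$
\min_{p\in\mathbb R^d}\ Q(p):=h(p)+\tfrac12\|p\|_H^2,\qquad h(p):=c^Tp+g(w+p)-g(w). \tag{1}
$$
This is the subproblem of the distributed quasi-Newton method of Lee, Lim, and Wright [1, 2]. The vector $w\in\operatorname{dom}g$ is the current iterate, and $c$ is the gradient of the loss there. The regularizer $g(w)=\sum_{k=1}^K g_k(w_{J_k})$ is closed, proper, and convex, where $J_1,\dots,J_K$ partition the coordinates among $K$ machines.

The matrix $H$ is obtained from $\gamma I$ by at most $m$ BFGS updates. Each update uses an *admissible* pair $(s,y)$, meaning that $s\neq0$ and
$$
s^Ty\ge\delta\|s\|^2,\qquad \|y\|\le L\|s\|. \tag{2}
$$
The first inequality is the safeguard of [1], and the second is Lipschitz continuity of the gradient. Machine $k$ stores only rows $J_k$ of the pairs. The outer method needs an *$\eta$-accurate* solution:
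$$
Q(p)-Q^*\le\eta\,(Q(0)-Q^*),\quad\text{or equivalently}\quad Q(p)\le(1-\eta)Q^*. \tag{3}
$$

In [1], problem (1) is solved by SpaRSA [3], which exchanges $O(m)$ numbers per iteration. Such messages are cheap in bandwidth but not in latency, so the number of iterations is capped. Any cap gives (3) for some $\eta<1$, but $1-\eta$ depends on the condition number of $H$, which can be exponential in $m$. When $g=0$, in contrast, one exchange of inner products solves (1) exactly [4].

This raises a question: *how many rounds does a nonsmooth regularizer force, if the machines may compute and send whatever they like?*

Put $\kappa:=L/\delta$. For fixed $K$ and $B$-bit messages with $\operatorname{poly}(m\log\kappa)\le B\le\sqrt d$, we show that the answer is
$$
\Theta\!\left(\frac{m\log\kappa}{\log B}\right),
$$
up to an additive constant. With a small multiple of this many rounds, no protocol can guarantee a $\kappa^{-m/144}$ fraction of the optimal decrease. A large multiple yields a $1-1/\kappa$ fraction.

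Both bounds come from the determinant of $H$. The updates can shrink it by a factor of $\kappa^{\Theta(m)}$, and no more. Hence only $\kappa^{O(m)}$ candidate solutions need to be distinguished. Conversely, the shrinkage can be concentrated in a few directions, and a crude solution of (1) then answers a very precise geometric question. To our knowledge, no round lower bound for (1) was known, nor an upper bound linear in $m$.

Section 2 presents two protocols, and Section 3 states the upper and lower bounds. Earlier work is reviewed in Section 4, and Section 5 lists what remains open. Proofs are in the appendix.

### Notation

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|p\|_H^2=p^THp$.
- $p^*$ minimizes $Q$, and $Q^*=Q(p^*)\le0$.
- We assume $\kappa\ge m\ge9$. The experiments in [1] use $m=10$ and $\delta=10^{-10}$.
- $\gamma$ is either $s^Ty/s^Ts$ or $y^Ty/s^Ty$ for the newest pair, so $\delta\le\gamma\le L^2/\delta$. The first choice is the one analyzed in [1], where its reciprocal is printed. The second is used in [2].
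- Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Algorithms

### 2.1 Communication Model

Let $U$ have the stored vectors $s$ and $y$ as columns, and let $U_k$ consist of its rows $J_k$. Only machine $k$ knows $U_k$. All machines know $g,w,c,\delta,L$ and the small Gram matrices $U_k^TU_k$. In an implementation, sharing these matrices takes one preliminary exchange.

In a *round*, each machine broadcasts at most $B$ bits. Local computation is unrestricted, and shared randomness is allowed. At the end, machine $k$ outputs $p_{J_k}$. An allreduce operation is a special case of a round.

### 2.2 Reducing the Dimension

For the upper bounds, we divide $Q$ by $\gamma$ and so assume $\gamma=1$. Write
$$
H=I+E(\Lambda-I)E^T,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad 1\le r\le2m,
$$
where $E$ is an orthonormal basis of the range of $U$. The matrix $U^TU$ determines $\Lambda$ and the coefficients that express $E$ in terms of $U$. Each machine therefore knows its rows of $E$.

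Following the low-rank proximal calculus of [5], define
$$
p(z):=\arg\min_p\ h(p)+\tfrac12\|p-E(I-\Lambda)z\|^2,\qquad z\in\mathbb R^r. \tag{4}
$$
Each machine computes its block of $p(z)$ by one proximal step. The optimality condition for (1) gives $p(z^*)=p^*$ for $z^*:=E^Tp^*$.

We use the coordinates $\zeta=(I+\Lambda)z$ and the quantities
$$
\chi_i:=\lambda_i^{1/2}+\lambda_i^{-1/2}\ge2,\qquad \chi:=\prod_{i=1}^r\chi_i,\qquad R_0:=\|p(0)\|/\chi .
$$
The ellipsoid $\mathcal E:=\{\zeta:\sum_i\zeta_i^2/\chi_i^2\le1\}$ corresponds to $\|z\|_\Lambda\le1$. If $R_0=0$, then $p^*=0$ by Lemma 3.1, so we assume $R_0>0$.

### 2.3 A Protocol with Short Messages

The first protocol applies the center-of-gravity method to $\zeta$. A homogenizing coordinate $\tau$ handles the unknown size of the solution. The output is an average of the queried points.

**Algorithm 1.** Set $\Omega=\Omega_0:=R_0\mathcal E\times[0,1]$ and
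$$
v_0:=\frac{(\eta/64)^{r/2}}{4(r+1)\chi^3}.
$$
For $j=1,2,\dots$:

1. Let $(\xi_j,\tau_j)$ be the centroid of $\Omega$. Put $\zeta_j=\xi_j/\tau_j$ and $z_j=(I+\Lambda)^{-1}\zeta_j$.
2. Obtain $a_j=E^Tp(z_j)$ by one allreduce. Put $\rho_j=a_j-z_j$ and $u_j=-\Lambda z_j-\rho_j$.
3. Intersect $\Omega$ with $\{(\xi,\tau):\rho_j^T(\xi-\tau\zeta_j)\ge0\}$.
4. Stop if $\rho_j=0$ or $\operatorname{vol}\Omega<v_0\operatorname{vol}\Omega_0$.

Return $\sum_j\theta_jp(z_j)$, where the probability vector $\theta$ minimizes
$$
G(\theta):=\sum_j\theta_ja_j^Tu_j+\frac12\Big\|\sum_j\theta_ja_j\Big\|_\Lambda^2+\frac12\Big\|\sum_j\theta_ju_j\Big\|_{\Lambda^{-1}}^2 .
$$

### 2.4 A Protocol with Longer Messages

The second protocol trades message length for rounds. Let $F_k$ be an orthonormal basis of the range of $U_k$, formed with coefficients determined by $U_k^TU_k$, and let $F=\operatorname{diag}(F_1,\dots,F_K)$. The range of $F$ contains that of $E$, so
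$$
Q(p)=\sum_k t_k(p_{J_k})+\tfrac12\|FF^Tp\|_H^2,\qquad t_k(x):=h_k(x)+\tfrac12\|(I-F_kF_k^T)x\|^2, \tag{5}
$$
where $h_k$ is the $k$th block of $h$. Each $t_k$ is convex, and all machines know $F^THF$.

The *column* of machine $k$ for a candidate $z$ is
$$
\Big(F_k^Tp(z)_{J_k},\ \ t_k(p(z)_{J_k})-t_k(p(0)_{J_k})\Big).
$$
It has at most $2m+1$ entries. For vectors $v_k=(x_k,\hat t_k)$ of this shape, put
$$
\Phi(v):=\sum_k\hat t_k+\tfrac12x^TF^THFx,\qquad x=(x_1,\dots,x_K).
$$

The candidates form a union $Z$ of grids. For each $\hat R=2^iR_0$ in $[R_0,2\chi^2R_0]$, with $i$ an integer, include all $\zeta$ whose coordinates are multiples of $\hat R\sqrt{\eta/r}/(8\kappa^2)$ and satisfy $|\zeta_l|\le\chi_l\hat R$ for all $l$.

**Algorithm 2.** Fix an integer $\beta\ge3$. Each machine gives weight 1 to each of its $|Z|$ columns. Repeat $T=1+\lceil K\log(10K|Z|)/\log(\beta/e)\rceil$ times:

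1. Each machine broadcasts $K(2m+2)\beta$ columns, drawn independently in proportion to their weights.
2. All machines compute the same minimizer $\bar v$ of $\Phi$, with each $\bar v_k$ restricted to the convex hull of machine $k$'s sample.
3. Machine $k$ multiplies by $\beta$ the weight of each *improving* column $v_k$, that is, each with $\nabla_k\Phi(\bar v)^T(v_k-\bar v_k)<0$.

Take the round with the least $\Phi(\bar v)$. Each machine returns the corresponding convex combination of its vectors $p(z)_{J_k}$.

### 2.5 Cost Analysis

A round of Algorithm 1 uses one proximal step, $O(md/K)$ arithmetic per machine for balanced blocks, and one allreduce of at most $2m$ numbers. This matches a SpaRSA iteration. It also needs a centroid in dimension at most $2m+1$, whose cost is independent of $d$.

Algorithm 2 does local work exponential in $m$. Its purpose is to identify the optimal number of rounds.

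## 3 Communication Complexity

We first bound the size of the search region.

**Lemma 3.1.** *Under the normalization $\gamma=1$, let $R:=\|p^*\|_H$ and $\zeta^*:=(I+\Lambda)z^*$.*

1. *$\|H\|\le\kappa^4$ and $\chi\le\kappa^{11m}$.*
2. *$R_0\le R\le\chi^2R_0$, $\ R^2\le2|Q^*|$, and $\zeta^*\in R\,\mathcal E$.*
3. *$Q(p(z))-Q^*\le\kappa^4\|\zeta-\zeta^*\|^2$ for every $z$.*

The usual cutting-plane estimate multiplies the dimension by the logarithm of the condition number, which here gives $m^2\log\kappa$. Part 1 saves a factor of $m$ because it bounds the product of all the $\chi_i$.

Below, $C_0$ is a sufficiently large absolute constant and $c_0>0$ is a sufficiently small one.

**Theorem 3.2.** *Let $0<\eta\le1/2$ and $\mathcal L:=m\log(\kappa/\eta)$.*

- *(a) For all $K$ and $d$, Algorithm 1 returns an $\eta$-accurate point in $O(\mathcal L)$ rounds. It suffices to send each number with $O(\mathcal L+\log K)$ bits.*
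- *(b) If $B\ge(K\mathcal L)^{C_0}$, then Algorithm 2 with $\beta=\lceil\sqrt B\rceil$ can be run with $B$-bit messages. With probability at least $0.9$, it returns an $\eta$-accurate point in $O(K+K\mathcal L/\log B)$ rounds.*

For the lower bounds, we show that admissible pairs can make $H$ almost singular on a prescribed subspace. The construction uses a second copy of the coordinates.

**Lemma 3.3.** *Let $\nu\le m$ and $\mu:=\kappa^{-m/(8\nu)}$. Let $\{e_i\}$ be an orthonormal basis of a nonzero subspace $\mathcal S\subseteq\mathbb R^{d_0}$ of dimension at most $\nu$. There are at most $m$ admissible pairs in $\mathbb R^{d_0}\times\mathbb R^{d_0}$, and a scalar $\vartheta$, such that $H=\gamma I$ on $(\mathcal S\times\mathcal S)^\perp$ and*
$$
\|(x,\vartheta x)\|_H^2\le\mu\gamma\|x\|^2\qquad\text{for all }x\in\mathcal S.
$$
*Each pair consists of linear combinations of $(e_i,0)$ and $(0,e_i)$ for a single $i$. The coefficients, $\gamma$, and $\vartheta$ do not depend on the basis or on $\mathcal S$.*

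Each of these pairs is a secant pair of a quadratic with spectrum in $[\delta,L]$. The same construction shows that the exponential factor in the analysis of SpaRSA is real.

**Proposition 3.4.** *There is an instance of (1) with $g=0$ on which SpaRSA, initialized as in [1], needs $\kappa^{\Omega(m)}$ iterations to become $1/2$-accurate.*

Our main lower bound applies to every protocol.

**Theorem 3.5.** *Let $K\ge2$, let every block have at least $\lfloor d/K\rfloor$ coordinates, and let $B\ge(Km\log\kappa)^{C_0}$. Consider protocols that succeed with probability at least $2/3$ for every sequence of at most $m$ admissible pairs.*

- *(a) If $d\ge B^2$, there are $w$, $c$, and a block-separable polyhedral $g$ for which achieving $Q(p)\le\kappa^{-m/144}Q^*$ requires at least*
$$
c_0\,\frac{m\log\kappa}{\log B}-1\quad\text{rounds.}
$$
- *(b) If $g=\|\cdot\|_1$ and $d\ge\max\{\kappa,B^{10}\}$, there are $w$ and $c$ for which achieving $Q(p)\le Q^*/2$ requires at least*
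$$
c_0\,\frac{\min\{m\log\kappa,\ \sqrt{m\log\kappa\,\log d}\}}{\log B}-1\quad\text{rounds.}
$$

Theorems 3.2(b) and 3.5(a) give the tight bound stated in the introduction. By part (b), it is also tight for the $\ell_1$ norm when $d\ge\max\{\kappa^m,B^{10}\}$. When $\kappa$, $B$, and $d$ are polynomial in $m$, part (b) gives $\Omega(\sqrt m)$ rounds.

A lower bound for $B$-bit messages also holds for shorter ones. Thus, in high dimension, Algorithm 1 is optimal among all protocols with its message size, up to a factor $O(\log(Km\log\kappa))$.

The outer analysis in [1, Theorem 3.3], which follows [6], uses the inner solver only through (3). Replacing SpaRSA by Algorithm 1 with $\eta=1/2$ turns the factor $1/(1-\eta^S)$ in those bounds into 2, at a cost of $O(m\log\kappa)$ short rounds per main iteration. Theorem 3.5(a) shows that a much tighter cap on the rounds makes the corresponding factor exponential in $m$ for every inner solver.

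## 4 Related Works

Becker, Fadili, and Ochs [5] reduce proximal steps in low-rank metrics to low-dimensional equations, and (4) is a form of their reduction. They use bisection in rank one and a locally convergent semismooth Newton method in higher rank. Kanzow and Lechner [7] apply this calculus to limited-memory matrices. Friedlander and Goh [8] use interior methods for quadratic-support regularizers.

The closest predecessor of Algorithm 1 is the method of Li and Yuan [9] for zero-memory metrics. They apply cutting planes to a two-dimensional monotone system, and certify accuracy by nested bisection with $O(\log^2(1/\epsilon))$ proximal calls. Our averaging step handles general $m$ and follows the idea of accuracy certificates [10]. None of these works gives a round lower bound.

Algorithm 2 combines Dantzig–Wolfe decomposition [11] with Clarkson's reweighting [12]. The large multiplier is taken from Assadi, Karpov, and Zhang [13], and the sampling argument is that of Gärtner and Welzl [14]. The general bound in [13] is proportional to the combinatorial dimension. Here one column per machine already gives an accurate solution, which replaces that dimension by $K$.

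The work [13] also proves a round–communication tradeoff for exact two-dimensional linear programming, and our recursive configuration of points and lines is in its spirit. We use pointer chasing [15, 16, 17] as a black box. The additional steps are to realize the linear system by admissible LBFGS pairs, to place all private information in those pairs, and to make even a very inexact solution reveal the answer.

The total bit complexity of distributed optimization is studied in [18, 19, 20]. The round lower bounds in [21] concern restricted classes of iterative algorithms.

## 5 Conclusions

For a fixed number of machines, the proximal LBFGS subproblem requires $\Theta(m\log\kappa/\log B)$ rounds. A nonsmooth regularizer thus raises the latency from one round to a number linear in the memory, and longer messages help only logarithmically.

Three questions remain open:

- Can the factor $K$ be removed from Theorem 3.2(b)?
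- For the $\ell_1$ norm in polynomial dimension, where between $\sqrt m$ and $m$ does the complexity lie?
- Do the hard instances occur along a run of the outer method? Our bounds concern one subproblem and all pairs allowed by (2), which is the class covered by the analysis in [1].

## A Proofs

### A.1 Proof of Lemma 3.1

**Part 1.** We use the classical determinant argument [22], before normalization. An update adds $yy^T/s^Ty$, whose norm is at most $L^2/\delta$, and subtracts a positive semidefinite matrix. Every intermediate matrix $H'$ therefore has norm at most $(m+1)L^2/\delta\le\kappa^4\delta$.

An update multiplies the determinant by $s^Ty/s^TH's\ge\kappa^{-4}$. After division by $\gamma\ge\delta$, we have $\|H\|\le\kappa^4$ and $\prod_i\lambda_i\ge\kappa^{-4m}$. Hence
$$
\chi=\frac{\prod_i(1+\lambda_i)}{(\prod_i\lambda_i)^{1/2}}\le(2\kappa^4)^{2m}\kappa^{2m}\le\kappa^{11m}.
$$

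**Part 2.** We have $-p(0)\in\partial h(p(0))$ and $-Hp^*\in\partial h(p^*)$. Monotonicity gives
$$
\|p(0)\|^2+R^2\le p(0)^T(I+H)p^*\le\chi\|p(0)\|R,
$$
because $\|H^{1/2}+H^{-1/2}\|\le\chi$. This proves $R_0\le R\le\chi^2R_0$. Strong convexity gives $0=Q(0)\ge Q^*+R^2/2$. Finally, $\|z^*\|_\Lambda\le R$.

**Part 3.** Let $e=E(\Lambda-I)(z-z^*)$ and $x=p(z)-p^*$. Proximal maps are nonexpansive, so $\|x\|\le\|e\|\le\|\zeta-\zeta^*\|$. By (4), $-Hp^*-e-x\in\partial h(p(z))$. Therefore
$$
Q(p(z))-Q^*\le-(e+x)^Tx+\tfrac12\|x\|_H^2\le\big(\tfrac14+\tfrac12\kappa^4\big)\|e\|^2.\qquad\square
$$

### A.2 Proof of Theorem 3.2(a)

A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume [23]. Since $\log(1/v_0)=O(\mathcal L)$, the algorithm stops in $O(\mathcal L)$ rounds. It remains to prove accuracy. Put $\varepsilon:=\eta R^2/4$.

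**The function $G$ bounds the error.** Let $\varphi(p)=h(p)+\frac12\|(I-EE^T)p\|^2$. This function is convex, and $Q(p)=\varphi(p)+\frac12\|E^Tp\|_\Lambda^2$. From (4),
$$
Eu_j\in\partial\varphi(p(z_j)),\qquad -E\Lambda z^*\in\partial\varphi(p^*). \tag{6}
$$
In particular, $\varphi(p(z_j))\le\varphi(p^*)+u_j^T(a_j-z^*)$. Averaging with weights $\theta$ and denoting averages by bars, we get
$$
Q(\bar p)-Q^*\le\sum_j\theta_ja_j^Tu_j+\tfrac12\|\bar a\|_\Lambda^2-\bar u^Tz^*-\tfrac12\|z^*\|_\Lambda^2\le G(\theta).
$$

Define $\Psi:=\min_j\Psi_j$, where
$$
\begin{aligned}
\Psi_j(x,y)&:=(a_j-x)^T(u_j+\Lambda y)-\tfrac12\|x-y\|_\Lambda^2\\
&=a_j^Tu_j+a_j^T\Lambda y-u_j^Tx-\tfrac12\|x\|_\Lambda^2-\tfrac12\|y\|_\Lambda^2 .
\end{aligned}
$$
The maximum of $\sum_j\theta_j\Psi_j$ is $G(\theta)$, so the minimax theorem gives $\max\Psi=\min G$. Also, $\Psi(z^*,z^*)\ge0$ by (6) and monotonicity.

**Rounding.** When a centroid is computed, $\Omega$ has relative volume at least $v_0$, so $\tau_j\ge v_0/2$. Thus $\zeta_j$, $p(z_j)$, $a_j$, $u_j$, and $z^*$ have norm at most $R_0e^{O(\mathcal L)}$. Moreover, $\|\Lambda^{\pm1}\|\le\chi^2$.

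Round each machine's contribution to $a_j$ to $O(\mathcal L+\log K)$ bits. This changes $G$ and $\Psi(z^*,z^*)$ by at most $\eta R_0^2/16\le\varepsilon/4$. From now on, $a_j,\rho_j,u_j,G,\Psi$ refer to the rounded values. We still have $\max\Psi=\min G$, and
$$
Q(\bar p)-Q^*\le G(\theta)+\varepsilon/4,\qquad \Psi(z^*,z^*)\ge-\varepsilon/4. \tag{7}
$$

**A large gap leaves a large volume.** Suppose that $\min G>\varepsilon$ at termination. The function $\Psi$ is 1-strongly concave in the norm $(\|x\|_\Lambda^2+\|y\|_\Lambda^2)^{1/2}$. Let $D$ be the distance in this norm from $(z^*,z^*)$ to the maximizer.

There is a point $(x,y)$ within distance $2\sqrt\varepsilon$ of $(z^*,z^*)$ with $\Psi(x,y)\ge\varepsilon/4$. If $D\le2\sqrt\varepsilon$, take the maximizer. Otherwise, move a fraction $t=\sqrt\varepsilon/D<1/2$ of the way to it, where
$$
\Psi\ge-\varepsilon/4+t(1-t)D^2/2\ge\varepsilon/4 .
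$$

Put $\zeta^\circ=x+\Lambda y$. Substituting $a_j=z_j+\rho_j$ and $u_j=-\Lambda z_j-\rho_j$ gives
$$
\Psi_j(x,y)=\rho_j^T(\zeta^\circ-\zeta_j)-\|\rho_j\|^2-\tfrac12\|x-z_j\|_\Lambda^2-\tfrac12\|y-z_j\|_\Lambda^2 .
$$
Hence, for every $j$,
$$
\rho_j^T(\zeta^\circ-\zeta_j)\ge\varepsilon/4+\|\rho_j\|^2\ge\sqrt\varepsilon\,\|\rho_j\| .
$$
So no $\rho_j$ vanishes, and every $\zeta$ in the Euclidean ball $\mathcal B$ of radius $\sqrt\varepsilon$ about $\zeta^\circ$ satisfies $\rho_j^T(\zeta-\zeta_j)\ge0$.

Each coordinate of $(I+\Lambda)^{-1}\zeta^\circ$ is a convex combination of the corresponding coordinates of $x$ and $y$. Thus $\zeta^\circ-\zeta^*\in2\sqrt\varepsilon\,\mathcal E$. Since $\mathcal E$ contains the unit ball,
$$
\mathcal B\subseteq(R+3\sqrt\varepsilon)\mathcal E\subseteq4R\,\mathcal E .
$$

Let $\tau_0=R_0/(4R)\in[1/(4\chi^2),1/4]$. Then $\Omega$ contains the cone $\{(\tau\zeta,\tau):\zeta\in\mathcal B,\ 0\le\tau\le\tau_0\}$. The volume of $\mathcal E$ is $\chi$ times that of the unit ball, so
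$$
\frac{\operatorname{vol}\Omega}{\operatorname{vol}\Omega_0}\ge\frac{\tau_0^{r+1}\varepsilon^{r/2}}{(r+1)R_0^r\chi}=\frac{\tau_0}{(r+1)\chi}\Big(\frac{\eta}{64}\Big)^{r/2}\ge v_0 .
$$
This contradicts termination. Thus $\min G\le\varepsilon$, and (7) gives $Q(\bar p)-Q^*\le5\varepsilon/4\le\eta|Q^*|$. $\square$

### A.3 Proof of Theorem 3.2(b)

**A good candidate exists.** By Lemma 3.1,
$$
|Z|\le(2+2\log_2\chi)\big(17\kappa^2\sqrt{r/\eta}\big)^r\chi=e^{O(\mathcal L)} .
$$
One grid has $R\le\hat R<2R$. Rounding $\zeta^*$ toward zero on that grid moves it by at most $R\sqrt\eta/(4\kappa^2)$. The resulting candidate $z^\circ$ therefore has $Q(p(z^\circ))-Q^*\le\eta R^2/16$. Let $v_1^\circ,\dots,v_K^\circ$ be its columns.

By (5), there is a constant $Q_0$ such that $Q\le\Phi+Q_0$ on corresponding convex combinations. Equality holds when each machine uses a single column.

**Rounding.** For every candidate, $p(z)$ and the subgradient $E(I-\Lambda)z-p(z)$ of $h$ have norm at most $R_0e^{O(\mathcal L)}$. By the subgradient inequalities at $p(z)$ and $p(0)$, the last entry of each column has magnitude at most $R_0^2e^{O(\mathcal L)}$.

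Round all columns once, before the first round, to $O(\mathcal L+\log K)$ bits per entry. This changes $\Phi$ on any convex combination by at most $\eta R^2/16$. A message has $O(Km^2\beta(\mathcal L+\log K))$ bits, which is at most $B$ for large $C_0$.

It now suffices to show that, for the rounded columns, some round has $\Phi(\bar v)\le\Phi(v^\circ)$. The error of the output is then at most $3\eta R^2/16\le\eta|Q^*|$.

**Few columns are improving.** Fix a round and a machine $k$. Condition on the past and on the other machines' samples. Let $n=K(2m+2)\beta$, and draw $n+1$ columns for machine $k$.

If the last column is improving for the solution based on the first $n$, then deleting it strictly raises the optimal value. By Carathéodory's theorem, an optimal $\bar v_k$ for all $n+1$ columns uses at most $2m+2$ of them. So at most $2m+2$ of the deletions raise the value. By symmetry, the expected fraction of weight on improving columns is at most $(2m+2)/(n+1)\le1/(K\beta)$.

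The expected total weight on a machine thus grows by a factor of at most $1+1/K$ per round. By Markov's inequality and a union bound, with probability at least $0.9$ every machine ends with total weight at most $10K|Z|e^{T/K}$.

**Some round succeeds.** If $\Phi(\bar v)>\Phi(v^\circ)$, convexity gives $\sum_k\nabla_k\Phi(\bar v)^T(v_k^\circ-\bar v_k)<0$, so some $v_k^\circ$ is improving. If this happens in all $T$ rounds, some $v_k^\circ$ ends with weight at least $\beta^{T/K}>10K|Z|e^{T/K}$. This has probability at most $0.1$. Finally, $T=O(K+K\mathcal L/\log B)$. $\square$

### A.4 Proofs of Lemma 3.3 and Proposition 3.4

**Lemma 3.3.** First work in $\mathbb R^2$. Let $t=\sqrt\kappa/3\ge1$, so that $1+t^2\ge\kappa^{1/4}$. Start from a unit vector $u_0$. Given $u_j$, let $s$ be its rotation by a right angle, and set
$$
y=2\delta(s+tu_j),\qquad u_{j+1}=u_j-ts .
$$
In the orthonormal basis along $s$ and $u_j$, we have $y=As$ with
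$$
A=2\delta\begin{pmatrix}1&t\\t&1+2t^2\end{pmatrix}.
$$
Here $A\succeq\delta I$ and $\operatorname{tr}A\le8\delta t^2\le L$, so the pair is admissible. According to the rule chosen, $\gamma$ is $2\delta$ or $2\delta(1+t^2)$.

The inverse BFGS update is
$$
H_+^{-1}=VH^{-1}V^T+\frac{ss^T}{s^Ty},\qquad V=I-\frac{sy^T}{s^Ty}.
$$
Since $Vu_j=u_{j+1}$, induction gives $H^{-1}\succeq\gamma^{-1}u_qu_q^T$ after $q$ updates. Moreover, $\|u_q\|^2=(1+t^2)^q$. Choose $u_0$ so that $u_q$ lies on the first axis. Then
$$
\min_\vartheta\|(1,\vartheta)\|_H^2=\frac1{(H^{-1})_{11}}\le\gamma\kappa^{-q/4}.
$$

Now take $q=\lfloor m/\nu\rfloor\ge m/(2\nu)$, and use these pairs in each plane spanned by $(e_i,0)$ and $(0,e_i)$. The planes are orthogonal, and an update changes $H$ only on its own plane. The lemma follows. $\square$

**Proposition 3.4.** Use the newest $m-1$ pairs in one plane as above. They create an eigenvalue $\lambda\gamma$ with $\lambda\le\kappa^{-(m-1)/4}$. Let the oldest pair be $(e,(2-\lambda)\gamma e)$, where $e$ is orthogonal to the plane. It is admissible because $2\delta\le\gamma\le4L/9$.

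Let $c$ be the sum of unit eigenvectors for $\lambda\gamma$ and $(2-\lambda)\gamma$. We obtain the classical steepest-descent zigzag. A gradient step with step size $1/\gamma$ multiplies the two gradient components by $\pm(1-\lambda)$, so their magnitudes remain equal. Every step $x$ therefore has $\|x\|_H^2=\gamma\|x\|^2$ and decreases $Q$ by $\gamma\|x\|^2/2$.

SpaRSA starts with step size $1/\gamma$. It accepts each such step, and its spectral rule returns the same step size. The error is multiplied by exactly $(1-\lambda)^2$ per iteration. $\square$

### A.5 Proof of Theorem 3.5

**Step 1: Pointer chasing.** Players 1 and 2 hold maps $f_1$ and $f_2$ from $\{0,\dots,b-1\}$ to itself. Put $o_0=0$, and let $o_i=f_1(o_{i-1})$ for odd $i$ and $o_i=f_2(o_{i-1})$ for even $i$. We use the following result [17, Theorem 1.2 and Corollary 1.3].

> A randomized protocol with $\ell-1$ alternating messages, starting with player 1, that computes the parity of $o_\ell$ with probability at least $2/3$ communicates $\Omega(b/\ell)$ bits.

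Let $b$ be the least power of two that is at least $C_1(m\log\kappa)^2B$, for a large constant $C_1$. For large $C_0$, we have $b\le B^{3/2}$. We will use an even $\ell\le m\log\kappa$.

Suppose player 1 could learn the parity in $T\le\ell/2-1$ rounds. Serializing the rounds and announcing the answer would take at most $\ell-1$ messages and $\ell B$ bits, contradicting the cited bound. So learning the parity requires at least $\ell/2$ rounds.

**Step 2: Points and lines.** Consider strings $\omega$ of length $l$ over $\{0,\dots,b-1\}$, with positions numbered from 0, and put $M=(5b)^l$. We construct integers $\mathsf x_\omega,\mathsf y_\omega,\mathsf s_\omega,\mathsf t_\omega$ such that
$$
\Delta(\omega,\omega'):=\mathsf y_{\omega'}-\mathsf s_\omega\mathsf x_{\omega'}-\mathsf t_\omega
$$
has the following properties:

- $\Delta(\omega,\omega)=0$.
- $\Delta(\omega,\omega')\le-1$ if the strings first differ at an even position, and $\Delta(\omega,\omega')\ge1$ if they first differ at an odd position.
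- $|\mathsf x_\omega|\le M$, $\ |\mathsf s_\omega|\le2M$, and $|\mathsf y_\omega|,|\mathsf t_\omega|,|\Delta|\le M^2$.

For the empty string, take all four integers to be zero. To prepend a symbol $a$, put $P=5Ma$ and define
$$
\begin{aligned}
\mathsf x_{a\omega}&=P+\mathsf x_\omega,&\qquad \mathsf y_{a\omega}&=-P^2-2P\mathsf x_\omega-\mathsf y_\omega,\\
\mathsf s_{a\omega}&=-2P-\mathsf s_\omega,& \mathsf t_{a\omega}&=P^2+P\mathsf s_\omega-\mathsf t_\omega .
\end{aligned}
$$
With $S=5M(a'-a)$, expansion gives
$$
\Delta(a\omega,a'\omega')=-S^2+S(\mathsf s_\omega-2\mathsf x_{\omega'})-\Delta(\omega,\omega').
$$
If $a=a'$, the sign is reversed, as required. Otherwise $|S|\ge5M$, and the value is at most $-S^2+4M|S|+M^2\le-4M^2$. The new size bounds follow from $P+M\le5bM$ and $|S|+2M\le5bM$.

**Step 3: A linear system.** Let $\ell=nD$ with $D\ge2$ even. Use Step 2 for strings $\omega=(\omega_0,\dots,\omega_D)$, so that $M=(5b)^{D+1}$.

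The unknown $x$ has $\nu=6n+3$ coordinates. They are the coefficients of polynomials $\pi_0,\dots,\pi_n$ of degree at most two, and triples $(X_j,Y_j,T_j)$ for $1\le j\le n$. Write $\tau=\pi_0(0)$, which is one of the coordinates, and
$$
\Xi_j(\omega)=Y_j-\mathsf s_\omega X_j-\mathsf t_\omega T_j .
$$
For $1\le j\le n$, impose the following inequalities:

- (i) $\pi_j(\omega_D)-\Xi_j(\omega)\ge0$ whenever $\omega_i=f_1(\omega_{i-1})$ for all odd $i$.
- (ii) $\Xi_j(\omega)-\pi_{j-1}(\omega_0)\ge0$ whenever $\omega_i=f_2(\omega_{i-1})$ for all even $i\ge2$.
- (iii) $-\pi_n(a)\ge0$ for every odd symbol $a$.

Player 1 owns (i) and (iii), and player 2 owns (ii). Let $\omega^j=(o_{(j-1)D},\dots,o_{jD})$. This string qualifies for both (i) and (ii).

*Suppose $o_\ell$ is odd.* Take (i) and (ii) at each $\omega^j$, and (iii) at $o_\ell$. The left sides of these $2n+1$ inequalities sum to $-\tau$. We call them the *certificate*.

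*Suppose $o_\ell$ is even.* Then there is a solution with $\tau=1$ and
$$
\|x\|_\infty\le W:=2b^2(bM)^{2n}=b^{O(\ell)} .
$$
To construct it, put $W_j=(bM)^{2(n-j)}$ and
$$
\pi_j(a)=1-W_j(a-o_{jD})^2,\qquad (X_j,\,Y_j-1,\,T_j)=b^2W_j\,(\mathsf x_{\omega^j},\,\mathsf y_{\omega^j},\,1).
$$
Then $\Xi_j(\omega)=1+b^2W_j\Delta(\omega,\omega^j)$. We check the three families.

- In (i), equality holds for $\omega=\omega^j$. Any other qualifying string first differs from $\omega^j$ at an even position, so $\Xi_j(\omega)\le1-b^2W_j\le\pi_j(\omega_D)$.
- In (ii), if $\omega_0=\omega_0^j$, any first difference is at an odd position, so $\Xi_j(\omega)\ge1=\pi_{j-1}(\omega_0)$. Otherwise, $\Xi_j(\omega)\ge1-b^2M^2W_j=1-W_{j-1}\ge\pi_{j-1}(\omega_0)$.
- In (iii), $a\ne o_\ell$ and $W_n=1$, so $\pi_n(a)\le0$.

**Step 4: Reading the parity from the subproblem.** Steps 5 and 6 each construct a matrix $A$ with $\nu$ columns and row blocks $A_1,A_2$. The block $A_k$ depends only on $f_k$, and $A_k^TA_k$ does not depend on the inputs.

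Apply Lemma 3.3 to the range of $A$, with an orthonormal basis whose coefficients are determined by $A^TA$. Machine $k\in\{1,2\}$ receives both copies of the coordinates of $A_k$. Player $k$ can then form $U_k$ without communication, and $U_k^TU_k$ does not depend on the inputs. All remaining coordinates receive zero rows, so the players can simulate the other machines.

Let $p'$ be the first copy of the coordinates. Its first entry $p_1$ belongs to machine 1, and $(Ax)_1=\tau$. We will choose $g,w,c$, independently of the inputs, so that
$$
h(p)=-\sigma p_1+\Gamma(p),\qquad \sigma>0,\quad\Gamma\ge0 .
$$
For a fixed $N=b^{O(\ell)}$ with $N\ge2$, the following properties will hold.

- **(E)** If $o_\ell$ is even, the solution $x$ from Step 3 has $\|Ax\|^2\le N$ and $\Gamma(\alpha\hat p)=0$, where $\hat p=(Ax,\vartheta Ax)$ and $\alpha=\sigma/(\mu\gamma N)$.
- **(O)** If $o_\ell$ is odd, some $v$ satisfies $A^Tv=0$, $\|v\|^2\le N$, and $2\sigma p_1\le\sigma v^Tp'+\Gamma(p)$ for all $p$.

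Suppose the output satisfies $Q(p)\le\sqrt\mu\,Q^*$. In case (E), $Q^*\le Q(\alpha\hat p)\le-\sigma\alpha/2$. Since $Q(p)\ge-\sigma p_1$, it follows that
$$
p_1\ge\frac{\sigma}{2\gamma\sqrt\mu\,N}.
$$
In case (O), $H$ acts as $\gamma I$ on $(v,0)$, so $\|p\|_H^2\ge\gamma(v^Tp')^2/N$. Therefore
$$
0\ge Q(p)\ge\sigma p_1-\sigma v^Tp'+\frac{\gamma(v^Tp')^2}{2N}\ge\sigma p_1-\frac{\sigma^2N}{2\gamma},
$$
which gives $p_1\le\sigma N/(2\gamma)$. Thus $p_1$ reveals the parity whenever $\sqrt\mu\,N^2<1$.

We have $\log(1/\sqrt\mu)=m\log\kappa/(16\nu)$ with $\nu\le9n$, while $\log N=O(nD\log B)$. Hence there is a small constant $c_1\le1/90$ such that at least $nD/2$ rounds are needed whenever the construction fits in the available coordinates and
$$
9n\le m,\qquad n^2D\le D_1:=c_1\frac{m\log\kappa}{\log B}. \tag{8}
$$
These conditions also ensure $\ell\le m\log\kappa$. If $D_1<2$, the theorem is vacuous for small $c_0$, so assume $D_1\ge2$.

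**Step 5: Part (a).** Take $n=1$, and let $D$ be the largest even integer at most $D_1$. Then $\nu=9$ and $\sqrt\mu=\kappa^{-m/144}$.

Encode each map $f$ injectively by a vector $e(f)\in\{\pm1\}^{b'}$, where $b'=b\log_2b$. Let $P_k(f)$ be the polytope defined by $\tau=1$, $\|x\|_\infty\le W$, and player $k$'s inequalities for the map $f$. Let $\mathcal C_k$ be the convex cone generated by
$$
\{(x,e(f)):\ f\text{ any map},\ x\in P_k(f)\}.
$$
This cone is polyhedral and does not depend on the inputs.

Let $g$ be the indicator function of $\mathcal C_1\times\mathcal C_2$, applied to the first copy of the coordinates. Set $w=0$, $c^Tp=-p_1$, $\sigma=1$, and $\Gamma=g$. Define
$$
A_kx=(x,\ \tau e(f_k)).
$$
Then $A_k^TA_k$ does not depend on $f_k$. Each player uses $2(9+b')\le\lfloor d/K\rfloor$ coordinates. Property (E) holds because $A_kx\in\mathcal C_k$.

For (O), let $\phi_k(x)$ be the sum of the left sides of player $k$'s certificate inequalities, so that $\phi_1+\phi_2=-\tau$. Choose $W'=b^{O(\ell)}$ bounding $|\phi_k|$ on $\|x\|_\infty\le W$, and define the linear form
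$$
\hat\phi_k(x,u)=\phi_k(x)+W'\big(b'\tau-e(f_k)^Tu\big).
$$
On a generator of $\mathcal C_k$ with $f=f_k$, it equals $\phi_k(x)\ge0$. On any other generator, it is at least $-W'+2W'\ge0$. So $\hat\phi_k\ge0$ on $\mathcal C_k$.

The form $v^Tp':=2(p_1+\hat\phi_1+\hat\phi_2)$, with $\hat\phi_k$ applied to machine $k$'s block, is therefore at least $2p_1$ on $\operatorname{dom}g$. It vanishes on the range of $A$, and $\|v\|=b^{O(\ell)}$. This proves (O), so at least $D/2\ge D_1/4$ rounds are needed.

**Step 6: Part (b).** Let $A_1$ contain the row for $\tau$, the rows (iii), and the left sides of (i) for all $j$ and *all* strings $\omega$. Let $A_2$ contain the left sides of (ii) for all $j$ and all strings. Call a row *active* if Step 3 imposes its inequality.

Each player lists its active rows before its inactive ones, with the row for $\tau$ kept first. The number of active rows does not depend on $f_k$. The input only permutes the rows, so $A_k^TA_k$ does not depend on it either.

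Set $w_i=0$ at the active positions of the first copy, and $w_i=1$ everywhere else. Set $c^Tp=-\sum_ip_i-\sigma p_1$. With $g=\|\cdot\|_1$, this gives
$$
\Gamma(p)=2\sum_i\max\{0,\,-w_i-p_i\}.
$$
Choose $\sigma\in(0,1]$ so small that $\alpha(1+|\vartheta|)\sqrt N\le1$.

In the even case, $\alpha\hat p$ is nonnegative at the active positions and at least $-1$ elsewhere. This proves (E).

In the odd case, let $v$ equal 2 on the row for $\tau$ and on the certificate rows, and 0 elsewhere. Then $A^Tv=0$. Every certificate row $i$ is active and satisfies $2\sigma p_i+2\max\{0,-p_i\}\ge0$. This proves (O).

Since $\sqrt\mu<N^{-2}\le1/2$, a $1/2$-accurate solution meets the requirement of Step 4.

It remains to choose $n$ and $D$. Each player uses at most $2(nb^{D+1}+b+1)\le B^{4D}$ coordinates. The construction therefore fits if
$$
D\le D_2:=\frac{\log d}{5\log B},
$$
and $D_2\ge2$ by assumption. Let $D$ be the largest even integer at most $\min\{D_1,D_2\}$, and let $n=\lfloor\sqrt{D_1/D}\rfloor$.

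Since $d\ge\kappa$, we have $D_1/D\le\max\{2,10c_1m\}$. Thus $1\le n\le\max\{1,\sqrt{m/9}\}\le m/9$, and (8) holds. The number of rounds is at least
$$
\frac{nD}{2}\ge\frac{\sqrt{D_1D}}{4}\ge\frac{\min\{D_1,\sqrt{D_1D_2}\}}{6},
$$
which is the claimed bound. $\square$
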